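# Sharp bounds for two ways of realizing the curvature condition in the SQP method

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The BFGS matrices of the SQP method stay positive definite only if each new iterate satisfies a curvature condition. We determine what this requirement costs at a feasible iterate, for two choices of the secant pair.

The first is the pair of Armand and Gilbert, for which their piecewise line-search was designed. Take one constraint, functions given by programs, and bounds written in binary. Finding a point that satisfies the curvature condition without increasing the merit function is then complete for the class PLS in each fixed dimension $n\ge3$, and for PLS ∩ PPADS when $n=2$. For $n\ge3$, hardness holds with the Householder tangent basis and an almost affine constraint. One search is polynomially equivalent to a complete descent to an approximate stationary point.

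The second is the pair of Byrd, Tapia, and Zhang. When the penalty parameter is large enough, every search may need an augmentation parameter of order $1/\|g\|$, where $g$ is the reduced gradient. If the derivatives are Lipschitz and the objective is bounded below, this order suffices, and a two-piece search attains it in $O(\log^2(1/\|g\|))$ evaluations.

**Key words:** augmentation parameter, BFGS formula, equality constrained optimization, piecewise line-search, successive quadratic programming, total search problems.

**AMS Subject Classification:** primary: 90C60; secondary: 65K05, 68Q17, 90C55.

## 1 Introduction

This paper concerns the problem

$$\min f(x)\quad\text{subject to}\quad c(x)=0,\qquad x\in\mathbb R^n, \tag{1.1}$$

where $f$ and $c:\mathbb R^n\to\mathbb R^m$ ($1\le m<n$) have Lipschitz derivatives. An iteration of the quasi-Newton SQP method moves from $x_0$ to a point $x$ that improves a merit function. It then updates a matrix by the BFGS formula, using a pair of vectors $(\gamma,\delta)$. Positive definiteness survives exactly when

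$$\gamma^\top\delta>0. \tag{1.2}$$

Without constraints, this *curvature condition* is cheap. It follows from the Wolfe conditions, which bisection realizes in a logarithmic number of evaluations. With constraints, it can fail along the whole SQP direction.

Powell [17] responds by damping $\gamma$. Tapia [19] and Byrd, Tapia, and Zhang [3] add to $\gamma$ an augmentation term with a parameter $r\ge0$. A fixed $r$ is enough near a solution satisfying the second order sufficient conditions. Elsewhere a back-up rule is needed, because the term vanishes on tangential steps.

Armand and Gilbert [2], building on Gilbert [8, 9], dispense with the back-up rule. They follow a piecewise linear path until a *reduced Wolfe condition* holds. This search is essential at feasible iterates, where their augmentation term has no effect. Their Theorem 4.4 shows that it terminates, unless the penalty parameter or the merit function is unbounded or the path approaches the boundary of the domain. That result is qualitative. It leaves open whether a better search could be as cheap as bisection, and we know of no published lower bound.

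We show that this would require a collapse of complexity classes. With one constraint, the task assigned to the search is PLS-complete in three or more variables (Theorem 4.3) and (PLS ∩ PPADS)-complete in two (Theorem 4.5). Throughout, PLS means the class *polynomial local search* [14]. Hardness holds already for (1.2), which is weaker than the reduced Wolfe condition. In the black-box model the conclusion is unconditional, and the search is strictly harder than finding an approximate stationary point of (1.1) with no descent requirement (Corollary 4.6).

One may then prefer to rely on augmentation, as in [3]. We determine the price of doing so: the parameter $r$ must in the worst case be inversely proportional to the norm of the reduced gradient (Theorem 5.1). At this price, a polylogarithmic number of evaluations is enough (Theorem 5.2).

The closest complexity results concern the whole optimization problem. Finding an approximate stationary point is (PLS ∩ PPAD)-complete on a square [7], PLS-complete on $\mathbb R^2$ [12], and easy on the line [5]. Second order points under linear constraints are treated in [15]. In these works the constraints are linear or absent, and a search along one direction is easy. From this literature we borrow the idea of hiding a graph in the valleys of a function [20, 13, 7, 12]. The additional difficulty is that a single prescribed component of the reduced gradient must stay below its initial value on a whole sublevel set, except where a solution is encoded.

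Section 2 defines the search problems. Section 3 proves the upper bounds on their complexity and Section 4 the matching lower bounds. Section 5 deals with the augmentation parameter, and Section 6 concludes.

## 2 Notation and background

Let $A(x)$ be the Jacobian of $c$, and let $\ell(x,\lambda)=f(x)+\lambda^\top c(x)$. The columns of $Z(x)$ form an orthonormal basis of the null space of $A(x)$; this matrix is written $Z^-(x)$ in [2]. The *reduced gradient* is $g(x)=Z(x)^\top\nabla f(x)$. Norms are Euclidean, and the index $0$ denotes evaluation at $x_0$.

We always assume that $c(x_0)=0$ and $g_0\ne0$. A *descent point* is a point $x$ with

$$\Theta(x)\le\Theta(x_0),\qquad\text{where }\Theta=f+\sigma\|c\|,\quad\sigma\ge1 .$$

The merit function of [2] has an extra term $\mu^\top c$. It lies between the functions $\Theta$ with parameters $\sigma\pm\|\mu\|$, so we omit this term.

### 2.1 The search problems

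When the current matrix is the identity, the pair of Armand and Gilbert [2, (3.2) and (3.14)] is

$$\delta=-\alpha Z_0g_0,\qquad \gamma=Z_0(g(x)-g_0)-A_0^\top(\lambda(x)-\lambda_0)+rA_0^\top A_0\delta ,$$

where $\alpha>0$ and $\lambda(x)$ is the least squares multiplier. Since $A_0\delta=0$, condition (1.2) is equivalent, for every $\alpha$ and $r$, to

$$g(x)^\top g_0<\|g_0\|^2. \tag{2.1}$$

The reduced Wolfe condition, with a fixed rational $\omega\in(0,1)$, is

$$g(x)^\top g_0\le\omega\|g_0\|^2. \tag{2.2}$$

A descent point satisfying (2.2) is what [2, (3.6)] asks for. It is also what the piecewise line-search returns when $\sigma$ is large enough to stay unchanged during the search.

Until Section 5, we take $m=1$ and fix $n$. An *instance* consists of an integer $\Lambda\ge2$ in binary, rational $x_0$ and $\sigma$, and polynomial-time programs. The programs evaluate $f$, $c$, their gradients, and $Z$ at rational points, to any requested number of bits. We are promised that:

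- **(H1)** $\nabla f$, $\nabla c$, and $Z$ are $\Lambda$-Lipschitz, and $1/\Lambda\le\|\nabla c\|\le\Lambda$ on $\mathbb R^n$;
- **(H2)** for $\|x\|\ge\Lambda$, $f(x)=\frac12\|x\|^2$ and $c$ is affine;
- **(H3)** $c(x_0)=0$, $\|x_0\|\le\Lambda$, $\|g_0\|\ge1/\Lambda$, and $1\le\sigma\le\Lambda$.

Each of the following problems asks for a rational point.

- CURVATURE$_n$: find a descent point satisfying (2.1).
- WOLFE$_n$: find a descent point satisfying (2.2).
- RUN$_n$: find a descent point with $\|g(x)\|+|c(x)|\le1/\Lambda$.
- STATIONARY$_n$: find any point with $\|g(x)\|+|c(x)|\le1/\Lambda$.

Thus RUN$_n$ describes the output of a complete run of a descent method with a fixed merit function.

A reduction maps instances to instances that keep the promises, and maps solutions back, both in polynomial time. A problem *belongs* to a class if it reduces to a problem of that class. Clearly CURVATURE$_n$ reduces to WOLFE$_n$. Replacing $\Lambda$ by $\lceil\Lambda/\omega\rceil$ reduces WOLFE$_n$ to RUN$_n$.

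### 2.2 Complexity classes

The classes PLS and PPAD ⊆ PPADS are defined in [14, 16]. We use the following known facts.

**(F1)** Suppose circuits describe a directed graph of out-degree at most one, with an integer potential that decreases along the edges, and a source is given. Finding a *sink*, a vertex with an incoming edge and no outgoing one, is in PLS. If in-degrees are also at most one and predecessors are computable, it is in PLS ∩ PPADS [10].

**(F2)** Consider a graph on $\{1,\dots,N\}$, with $N$ in binary, given by a circuit $S$ with $v\le S(v)\le N$ and $S(1)>1$. Call $v$ *active* if $S(v)>v$, in which case there is an edge from $v$ to $S(v)$. Call $v$ *terminal* if $v$ is active and $S(v)$ is not. Finding a terminal vertex is PLS-complete; this is the problem ITER, see [12].

The graph is *reversible* if each vertex has at most one predecessor and a second circuit computes it. For reversible graphs the problem is (PLS ∩ PPADS)-complete. This is [10, Theorem 2], with the grid of [10, Section 2] numbered column by column.

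**(F3)** Finding an approximate fixed point of a polynomial-time computable Lipschitz map of a cube into itself is in PPAD, with tolerance and Lipschitz constant in binary [16, 6].

**(F4)** In the black-box (decision tree) model, PLS ∩ PPADS ⊄ PPAD and PLS ⊄ PPADS [11].

## 3 Upper bounds

In this section, $Q$ denotes quantities bounded by a fixed power of $\Lambda$. By (H1)–(H3), the set $\{f\le f(x_0)+1\}$ lies in a ball $\mathcal B$ of radius $Q$. On this ball, $|f|$, $|c|$, and $\|\nabla f\|$ are at most $Q$.

**Proposition 3.1.** *RUN$_n$ belongs to* PLS, *and STATIONARY$_n$ belongs to* PLS ∩ PPAD.

*Proof.* Increasing $\sigma$ only removes descent points. We may therefore assume that $1+\|\nabla f\|/\|\nabla c\|\le\sigma\le Q$ on $\mathcal B$. Consider the SQP direction

$$d(x)=-Z(x)g(x)-c(x)\nabla c(x)/\|\nabla c(x)\|^2 .$$

Taylor's formula gives, for $x\in\mathcal B$ and $0\le\alpha\le1$,

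$$\Theta(x+\alpha d(x))\le\Theta(x)-\alpha\big(\|g(x)\|^2+|c(x)|\big)+Q\alpha^2 .$$

Hence there are fixed $\alpha,\eta\ge1/Q$ such that this step decreases $\Theta$ by at least $\eta$ whenever $\|g\|+|c|\ge1/\Lambda$.

Take a grid through $x_0$, of mesh $1/Q$, so fine that computing the step and rounding it to a grid point $x^+$ changes $\Theta$ by at most $\eta/4$. Let $\tilde\Theta$ be $\Theta$ evaluated to within $\eta/8$. Draw an edge from $x$ to $x^+$ if

$$\tilde\Theta(x^+)+\eta/2\le\tilde\Theta(x)\le\tilde\Theta(x_0).$$

Then $x_0$ is a source. A sink is a descent point because it has an incoming edge. It satisfies $\|g\|+|c|<1/\Lambda$ because it has no outgoing one. By (F1), both problems are in PLS.

By (H2), the map $x\mapsto x+d(x)$ is constant for $\|x\|\ge\Lambda$. It is therefore $Q$-Lipschitz and maps a cube $[-Q,Q]^n$ into itself. A point with $\|d(x)\|\le1/(2\Lambda^2)$ solves STATIONARY$_n$, so (F3) applies. □

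In two variables the descent paths can be kept from merging. We use piecewise linear continuation [1] for this.

**Proposition 3.2.** *RUN$_2$ belongs to* PLS ∩ PPADS.

*Proof.* Here $Z$ is the unit normal turned by a fixed quarter turn, and $g$ is a scalar. Changing the sign of $Z$ if needed, assume that $g_0<0$.

Let $h$ be the inverse of a sufficiently large power of $\Lambda$. Triangulate the plane by the squares of mesh $h$, each cut by a diagonal. At each vertex, round $c$ to an odd multiple of $h^2$, with error at most $2h^2$. The piecewise linear interpolant $c_h$ of these values satisfies

$$|c_h-c|\le Qh^2,\qquad\|\nabla c_h-\nabla c\|\le Qh. \tag{3.1}$$

Its zero set avoids the vertices and meets each triangle in at most one segment. Call the endpoints of these segments *nodes*. Orient each segment by applying the same quarter turn to $\nabla c_h$. The set $\{c_h>0\}$ then always lies on the same side. So each node $x$ has exactly one successor $x^+$ and one predecessor, both computable.

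Since $|c_h|\ge h^2$ at the vertices, every node is at distance at least $h^2/Q$ from them. Hence $h^2/Q\le\|x^+-x\|\le2h$. Let $\tilde f$ be $f$ evaluated to within $h^3$. By (3.1), for segments meeting $\mathcal B$,

$$\left|\frac{\tilde f(x^+)-\tilde f(x)}{\|x^+-x\|}-g(y)\right|\le Qh\qquad\text{for }y=x\text{ and }y=x^+. \tag{3.2}$$

We need a starting node. The function $c_h$ has opposite signs at the two points $x_0+4hZ_0\pm h\nabla c_0/\|\nabla c_0\|$. Thus some node within $7h$ of $x_0$ has a tangential displacement of at least $2h$. Its normal displacement is at most $Qh^2$, because $|c|\le Qh^2$ there. By inspecting a bounded number of triangles, we find a node $x_1$ within $7h$ of $x_0$ such that

$$\tilde f(x_1)\le f(x_0)-2h/\Lambda+Qh^2. \tag{3.3}$$

Keep the edge from $x$ to $x^+$ when $\tilde f(x^+)<\tilde f(x)\le\tilde f(x_1)$. All such edges have their ends in $\mathcal B$, and $x_1$ is a source by (3.2).

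At a sink, $\tilde f$ decreases along the incoming segment and does not decrease along the next one. So $|g|\le Qh$ by (3.2), and $|c|\le Qh^2$ by (3.1). By (3.3), the sink is a descent point. The result follows from (F1). □

## 4 Hardness of the search

### 4.1 Building blocks

Convolve the ramp $\min(1,\max(0,2t-\frac12))$ with a symmetric, rational, piecewise polynomial probability density supported in $[-\frac18,\frac18]$. The result $\chi$ can be given any fixed order of smoothness, and we take it at least $C^2$. It equals $0$ for $t\le\frac18$ and $1$ for $t\ge\frac78$. Moreover $0\le\chi'\le2$, and $\chi(t)=2t-\frac12$ on $[\frac38,\frac58]$.

The *bump* $\beta(w)=\chi(2-8|w|)$ equals $1$ for $|w|\le\frac18$ and $0$ for $|w|\ge\frac14$. It satisfies $\beta(\pm\frac3{16})=\frac12$ and

$$\tfrac14\le\beta(w)\le\tfrac34\quad\Longrightarrow\quad\big||w|-\tfrac3{16}\big|\le\tfrac1{64}\ \text{ and }\ \beta'(w)=-16\operatorname{sign}w. \tag{4.1}$$

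For a set $U$ of integers, put $\beta_U(w)=\sum_{j\in U}\beta(w-j)$. Evaluating it takes one membership test.

For a rational $\tau\in(0,1]$, let $q(s)=s+\tau s\chi(s)$. Then $1\le q'\le1+3\tau$, $q'(0)=1$, and $q'=1+\tau$ for $s\ge1$. Finally, let $\chi_R(x)=\chi(\|x\|^2/R^2-1)$, which vanishes for $\|x\|\le R$.

**Lemma 4.1.** *Let $s$ be one of the coordinates of $x$, let $W\ge0$ be a function, and set $\varepsilon=1/(8R)$. Define*

$$f=(1-\chi_R)\big(W-\varepsilon q(s)\big)+\tfrac12\chi_R\|x\|^2. \tag{4.2}$$

*If $f(x)+|c(x)|\le0$, then $s\ge0$ and $W(x)+|c(x)|\le\frac12$.*

*Proof.* The inequality $f(x)\le0$ forces $\chi_R(x)<1$, hence $\|x\|\le2R$. It also forces $W-\varepsilon q\le0$, hence $W-\varepsilon q\le f$. Therefore $0\le W+|c|\le\varepsilon q(s)\le2\varepsilon|s|\le\frac12$. Finally, $q(s)$ has the sign of $s$. □

### 4.2 Three or more variables

We first encode a graph in a landscape $E(t,w)$ that evolves with $t$. Except at terminal vertices, the landscape is allowed to rise only where it has a lateral slope. Subscripts $t$ and $w$ denote partial derivatives.

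**Lemma 4.2.** *Given a graph as in (F2), there is a $C^2$ function $E:\mathbb R^2\to[0,1]$, computable in polynomial time, with the following properties.*

1. *$E=1$ outside $[-1,N]\times[0,N+1]$, $E=0$ near $(0,1)$, and $E_t=0$ for $0\le t\le1$.*
2. *$|\partial_t^i\partial_w^jE|=O(N^i)$ for $i+j\le2$.*
3. *$E_t\le6N|E_w|$, unless $\lfloor t\rfloor$ is a terminal vertex.*

*Proof.* Let $U_v$ be the set of active vertices $j\ge v$, and let $E^v=1-\beta_{U_v}$. Then $1\in U_1$ and $E^N=1$. To *fade* from $G$ to $G'$ on an interval of $t$ means to use $(1-\chi)G+\chi G'$, with $\chi$ rescaled to that interval.

Fade from $1$ to $E^1$ on $[-1,0]$, and keep $E^1$ on $[0,1]$. On $[v,v+1]$, for $1\le v<N$, we pass from $E^v$ to $E^{v+1}$. If $v$ is inactive, these two functions are equal. If $v$ is terminal, we fade from one to the other.

In the remaining case, $v$ and $v'=S(v)$ are both active. For $b\in[v,v']$, define

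$$G^b(w)=\begin{cases}1-\beta(w-b),&w\le b,\\ 0,&b\le w\le v',\\ E^v(w),&w\ge v'.\end{cases}$$

The pieces vanish near their junctions, so $G^b(w)$ is $C^2$ in $(b,w)$. We have $G^v\le E^v$ and $G^{v'}=E^{v'}\ge E^{v+1}$.

Divide $[v,v+1]$ into thirds. On the first, fade from $E^v$ to $G^v$. On the second, use $G^{b(t)}$ with $b(t)=v+(v'-v)\chi(3(t-v)-1)$. On the last, fade from $G^{v'}$ to $E^{v+1}$.

During the two fades, $E_t\le0$. In the middle third, $E_t$ is either $0$ or $-b'E_w$, and $0\le b'\le6N$. This proves property 3. The other properties are immediate from the formulas. □

Let $\nu=\nabla c/\|\nabla c\|$, and suppose that $\nu_1>0$. The *Householder basis* consists of the last $n-1$ columns of

$$I-\frac{(\nu+e_1)(\nu+e_1)^\top}{1+\nu_1}.$$

It results from the QR factorization of $A^\top$ used in [2, Section 6.1], when that is computed by a reflection. In the next proof, a small perturbation of an affine constraint tilts the first basis vector down the lateral slope of $E$. This compensates for the rise allowed by property 3.

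**Theorem 4.3.** *For each $n\ge3$, the problems CURVATURE$_n$, WOLFE$_n$, and RUN$_n$ are* PLS*-complete. For every sufficiently small fixed rational $\eta>0$, they remain hard on instances in which:*

- *$Z$ is the Householder basis;*
- *$c$ is within $O(\eta)$ of an affine function in the $C^2$ norm;*
- *$\|\nabla^2f\|$ and $f(x_0)-\inf f$ are bounded by constants independent of the instance.*

*Proof.* By Proposition 3.1, it suffices to reduce the problem in (F2) to CURVATURE$_n$. Write $x=(y,s,w,x')$ with $x'\in\mathbb R^{n-3}$. Set

$$T=\lceil10^4N^3/\eta\rceil,\qquad R=4NT,\qquad\tau=\sigma=1 .$$

Define $f$ by (4.2) with $W=E(s/T,w)+\|x'\|^2$, and let

$$c=3y+4s+\eta(1-\chi_R)E(s/T,w),\qquad x_0=(0,0,1,0).$$

Since $T\ge N$, the function $E(s/T,w)$ has uniformly bounded first and second derivatives. Those of $\chi_R$ are $O(1/R)$ and $O(1/R^2)$, and $f\ge-\frac12$. The stated bounds follow.

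At $x_0$ we have $f=c=0$, $\nabla f=-\varepsilon e_2$, and $\nabla c=(3,4,0,0)$. Hence $g_0=(-\frac35\varepsilon,0,\dots,0)$, and (H1)–(H3) hold with $\Lambda=O(R)$. If $z$ denotes the first column of $Z$, condition (2.1) reads

$$\nabla f(x)^\top z(x)>-\tfrac35\varepsilon. \tag{4.3}$$

Let $x$ be a descent point. By Lemma 4.1, $0\le s\le NT$, $0\le w\le N+1$, $\|x'\|\le1$, and $3|y|\le4NT+1$. Thus $\|x\|<R$, and $\chi_R$ vanishes near $x$. In particular $\nabla c=(3,\,4+\eta E_t/T,\,\eta E_w,\,0)$.

The components of $z$ along $x'$ are zero. Those along $s$ and $w$ are $p$ and $-k\eta E_w$, where

$$p=1-\frac{\nu_2^2}{1+\nu_1},\qquad k=\frac{\nu_2}{(1+\nu_1)\|\nabla c\|}.$$

As $\eta\to0$, $(p,k)\to(\frac35,\frac1{10})$, uniformly in $x$ and in the graph. For small $\eta$ we therefore have $\frac12\le p\le1$ and $k\ge\frac1{12}$. Moreover

$$\nabla f^\top z=p\big(E_t/T-\varepsilon q'(s)\big)-k\eta E_w^2. \tag{4.4}$$

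Suppose first that $s\le T$. Then $E_t=0$ and $\|\nabla c\|\ge5$, so

$$p=1-\frac{16}{\|\nabla c\|(\|\nabla c\|+3)}\ge\frac35 .$$

Since $q'\ge1$, the right side of (4.4) is at most $-\frac35\varepsilon$.

Suppose next that $s>T$ and $\lfloor s/T\rfloor$ is not terminal. Then $q'(s)=2$, and Lemma 4.2 gives

$$\nabla f^\top z\le-\varepsilon+\frac{6N}{T}|E_w|-\frac{\eta}{12}E_w^2\le-\varepsilon+\frac{108N^2}{\eta T^2}\le-\frac35\varepsilon .$$

The last inequality uses $\varepsilon=1/(32NT)$ and $T\ge8640N^3/\eta$.

Consequently, $\lfloor s/T\rfloor$ is a terminal vertex at every descent point satisfying (4.3). □

When $c$ is exactly affine, the Householder basis is constant, and bisection solves WOLFE$_n$ in $O(\log\Lambda)$ evaluations. The choice of basis matters in Theorem 4.3: on these instances, eliminating $y$ would also lead to an ordinary line-search.

### 4.3 Two variables

In the plane, a continuous orthonormal basis is unique up to sign, so the graph has to be encoded in the feasible set itself. We first remove the crossings of its paths. Reconnecting paths at crossings goes back to [4], and moving all sources to the start is used in [10].

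**Lemma 4.4.** *Given a reversible graph, let $J=2N(N-1)+1$. There are sets $V_1,\dots,V_J\subseteq\{1,\dots,N\}$ with $1\in V_1$ and $V_J=\emptyset$, such that step $i$, from $V_i$ to $V_{i+1}$, does one of the following:*

- *it changes nothing;*
- *it moves one element to an adjacent free position;*
- *it deletes one element, in which case $\lceil i/(2N)\rceil$ is terminal.*

*Each step, and membership in each $V_i$, can be computed in polynomial time.*

*Proof.* Let $O_v$ be the set of active vertices $j\ge v$ that have no predecessor or a predecessor smaller than $v$. Then $1\in O_1$ and $O_N=\emptyset$. We go from $O_v$ to $O_{v+1}$ in $2N$ steps, padding with idle ones.

If $v$ is inactive, $O_{v+1}=O_v$. If $v$ is terminal, $O_{v+1}=O_v\setminus\{v\}$. Otherwise $v\in O_v$ and $v'=S(v)\notin O_v$, and $O_{v+1}$ results from exchanging the positions $v$ and $v'$. This exchange is the product of the adjacent exchanges

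$$(v,v+1),\dots,(v'-1,v'),\ (v'-2,v'-1),\dots,(v,v+1).$$

Each partial product consists of at most two explicit cyclic shifts of intervals. Membership in an intermediate set therefore takes one membership test in $O_v$. □

**Theorem 4.5.** *The problems CURVATURE$_2$, WOLFE$_2$, and RUN$_2$ are* (PLS ∩ PPADS)*-complete.*

*Proof.* By Proposition 3.2, it suffices to reduce the reversible problem in (F2) to CURVATURE$_2$.

Define $B(t,w)=\beta_{V_1}(w)$ for $t\le1$, and $B=0$ for $t\ge J$. On $[i,i+1]$, take $\beta_{V_i}$ with the following change:

- if $j$ moves to $j\pm1$, centre its bump at $j\pm\chi(t-i)$;
- if $j$ is deleted, multiply its bump by $1-\chi(t-i)$.

The centres always stay at least $1$ apart. Locally, therefore,

$$B(t,w)=a(t)\beta(w-X(t)),\qquad a'\le0,\quad|X'|\le2,$$

and every bump present has $a=1$ outside the deletion steps.

Fix $\tau\in(0,1]$, and set $T=\lceil3/\tau\rceil$, $R=8JT$, and $\sigma=1$. With $x=(s,w)$ and $\theta(s)=\chi(1+s/(4R))$, let

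$$c=s+\tfrac R2-R\,\theta(s)B(s/T,w),\qquad W=1-B\big(s/T,\,w+\tfrac3{16}\big).$$

Define $f$ by (4.2), and take $Z=(-c_w,c_s)/\|\nabla c\|$ and $x_0=(0,\frac{13}{16})$. Then $f(x_0)=c(x_0)=0$. The feasible set runs out along one flank of each bump and returns along the other. The shift in $W$ makes $f$ low on the first flank only.

The derivative of $c$ along the vector $(1,X'/T)$ is

$$1-R\theta'B-R\theta a'\beta/T\ge\tfrac12 ,$$

so $\|\nabla c\|\ge\frac14$ everywhere. Also $c$ is affine outside $[-4R,JT]\times[0,N+1]$. With the value of $g_0$ given by (4.5) below, this shows that (H1)–(H3) hold with $\Lambda$ polynomial in $R$.

Let $x$ be a descent point such that $\lfloor s/T\rfloor$ is not a deletion step. By Lemma 4.1, $0\le s\le JT$, $0\le w\le N+1$, and $W+|c|\le\frac12$. Thus $\chi_R=0$ and $\theta=1$ near $x$, and

$$\big|B(s/T,w)-\tfrac12\big|=|s-c|/R\le\tfrac14 .$$

By (4.1), $w$ is within $\frac1{64}$ of $X\pm\frac3{16}$ for some centre $X$. With the plus sign, $w+\frac3{16}$ would be more than $\frac14$ from every centre, giving $W=1$. So the minus sign holds. Then $W$ vanishes near $x$, and $\beta'(w-X)=16$. It follows that $\nabla f=(-\varepsilon q'(s),0)$ and $\nabla c=(1+16RX'/T,\,-16R)$, whence

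$$g(x)=-\frac{\varepsilon q'(s)}{\sqrt{1+\xi^2}},\qquad\xi=\frac1{16R}+\frac{X'}T,\qquad|\xi|\le\tau. \tag{4.5}$$

If $s\le T$, then $X'=0$ and $q'(s)\ge q'(0)$, so $g(x)\le g_0$. If $s>T$, then $q'(s)=1+\tau\ge\sqrt{1+\xi^2}$, so $g(x)\le-\varepsilon\le g_0$. Since $g_0<0$, condition (2.1) fails in both cases.

Every solution of CURVATURE$_2$ therefore lies in a deletion step, and Lemma 4.4 turns this step into a terminal vertex. □

The construction also covers the relaxed test [2, (6.1)], which compares the final slope with the steepest one met along the path. By (4.5), all descent points outside the deletion steps satisfy $1\le g(x)/g_0\le(1+3\tau)(1+\tau)$. Choose $\tau$ so that this bound is below $1/\omega$. Then, of any two descent points with $g(x)g_0\le\omega\,g(x')g_0$, one lies in a deletion step.

### 4.4 Black-box consequences

A reduction is *black-box* if it uses the data only through evaluations.

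**Corollary 4.6.** *Let $n,n'\ge2$ be fixed.*

1. *No deterministic algorithm solves CURVATURE$_n$ with $(\log\Lambda)^{O(1)}$ evaluations of $f$, $c$, their gradients, and $Z$.*
2. *STATIONARY$_{n'}$ has a polynomial black-box reduction to CURVATURE$_n$, but there is none in the other direction.*
3. *There is no polynomial black-box reduction from CURVATURE$_3$ to RUN$_2$.*

*Proof.* The reductions of Sections 3 and 4 are black-box, as are those behind (F1)–(F3). In particular, an evaluation of the functions of Section 4 at any real point depends on a bounded number of successors and predecessors.

The reduction in statement 2 follows from Proposition 3.1 and Theorems 4.3 and 4.5. An algorithm as in statement 1, or a reverse reduction in statement 2, would place PLS ∩ PPADS inside PPAD in the black-box model. A reduction as in statement 3 would place PLS inside PPADS. Both conclusions contradict (F4). □

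## 5 The augmentation parameter

We now allow any $n>m\ge1$ and consider the pair of Byrd, Tapia, and Zhang (see [2, (1.9) and (1.11)]):

$$\delta=x-x_0,\qquad\gamma=\nabla_x\ell(x,\lambda)-\nabla_x\ell(x_0,\lambda)+rA(x)^\top A(x)\delta. \tag{5.1}$$

For $L\ge1$, let $\mathcal P(L)$ be the class of triples $(f,c,x_0)$ such that:

- $c(x_0)=0$ and $f\ge f(x_0)-L$ on $\mathbb R^n$;
- $\nabla f$ and $A$ are $L$-Lipschitz on $\mathbb R^n$;
- $A_0$ has full rank, and $\nabla f(x_0)$, $A_0$, and the pseudo-inverse $A_0^+$ have norm at most $L$.

The hard instances of Theorem 4.3 all lie in one such class.

### 5.1 A lower bound

The following bound applies to every descent point, and hence to every search.

**Theorem 5.1.** *For each $\bar\lambda\ge2$ there are positive constants $L$, $\bar\sigma$, and $\kappa$ with the following property. The class $\mathcal P(L)$ contains problems with $n=2$, $m=1$, $\|\nabla c\|\ge1$ everywhere, and $\|g_0\|>0$ arbitrarily small, for which the pair (5.1) satisfies $\gamma^\top\delta\le0$ at every descent point whenever*

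$$\sigma\ge\bar\sigma,\qquad|\lambda|\le\bar\lambda,\qquad0\le r\le\kappa/\|g_0\| .$$

*Proof.* Choose a smooth function $\psi$ on $[0,\infty)$ with $\psi(0)=0$ and

$$\psi'(s)=-(2\bar\lambda+2)s\ \text{ on }[0,3],\qquad\psi'(s)\le\frac1{4s}\ \text{ on }[3,\infty),$$

with equality for $s\ge4$. Since $\psi\to\infty$, there is $D\ge4$ with $\psi(D)\ge1$.

On $[0,D]$, set $\varphi(s)=\psi(s)-s/(2D)$. Then $\varphi(0)=0$, $\varphi'(0)<0$, and $\varphi(D)>0$. Extend $\varphi$ smoothly to $\mathbb R$, so that it is positive outside $[0,D]$ and constant for large $|s|$.

Let $\zeta$ be smooth and compactly supported, with $|\zeta(t)|\le|t|$ and $\zeta(t)=t$ on $[-1,1]$. Put $h(s)=\chi(s-1)$ and $p(s)=-\chi(s-2)$. For $0<\varepsilon\le1$ and $x=(s,w)$, define

$$c=w-\varepsilon h(s),\qquad f=\varepsilon\varphi(s)+p(s)\zeta(c),\qquad x_0=0 .$$

These problems lie in $\mathcal P(L)$ with $L$ independent of $\varepsilon$, and $\|g_0\|=\varepsilon/(2D)$.

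Let $x$ be a descent point and let $u=c(x)/\varepsilon$. Then $(\sigma-1)|u|\le-\varphi(s)$, so $0\le s\le D$. On this interval, $-\varphi(s)$ is at most a constant times $\min(s,1)$. For $\bar\sigma$ large enough, this gives

$$|u|\le\tfrac14\min(s,1).$$

In particular $\zeta(c)=c$ near $x$. Using $ph'=0$ and $w=\varepsilon(h+u)$, we obtain

$$\gamma^\top\delta=\varepsilon\Big[s\big(\psi'+p'u-\lambda h'\big)+p(h+u)\Big]+r\varepsilon^2(h+u-sh')^2 .$$

On $[0,3]$ we have $p'u\le s/2$, $|\lambda h'|\le2\bar\lambda s$, and $p(h+u)\le0$. The bracket is then at most $-s^2$. On $[3,D]$ the bracket equals $s\psi'-(1+u)$, which is at most $-\frac12$. In both cases it is at most $-s^2/(2D^2)$.

Since $|h+u-sh'|\le4s$, we conclude that

$$\gamma^\top\delta\le\varepsilon s^2\Big(16r\varepsilon-\frac1{2D^2}\Big).$$

The theorem follows with $\kappa=1/(64D^3)$. □

In this example, the least squares multiplier at a descent point is $-p(s)+O(\varepsilon^2)$. For small $\varepsilon$, the range $|\lambda|\le\bar\lambda$ thus contains these estimates at both the old and the new point.

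### 5.2 A two-piece search

The matching search first follows the feasible manifold over a fixed distance, restoring feasibility as in Rosen's method [18]. It then continues along the ray from $x_0$ through the point reached. Below, $C$ denotes quantities that are at least $2$ and bounded by a fixed polynomial in $L$ and $\sigma$. They do not depend on $n$ or $m$.

**Theorem 5.2.** *Let $(f,c,x_0)\in\mathcal P(L)$, and let $\lambda$ be the least squares multiplier at $x_0$. Let $d$ be a unit vector with $A_0d=0$ and $\varepsilon=-\nabla f(x_0)^\top d\in(0,1]$. With $O(\log^2(C/\varepsilon))$ evaluations of $f$ and $c$, one can find a point $x$ such that*

$$\Theta(x)\le\Theta(x_0)-\varepsilon^2/C$$

*and the pair (5.1) satisfies $\gamma^\top\delta>0$ for every $r\ge C/\varepsilon$.*

The vector $d$ can be the normalized SQP direction for any positive definite matrix. For the identity matrix, $\varepsilon=\|g_0\|$, which matches Theorem 5.1.

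*Proof.* Write $\ell$ for $\ell(\cdot,\lambda)$, and set $Y=A_0^+$ and $\rho=1/(4L^2)$. Then $\nabla\ell$ is $C$-Lipschitz and $\nabla\ell(x_0)^\top Y=0$.

For $0\le t\le\rho$, consider the map $h\mapsto h-c(x_0+td+Yh)$ on the ball $\|h\|\le Lt^2$. Its derivative $(A_0-A)Y$ has norm at most $\frac12$, and its value at $0$ has norm at most $Lt^2/2$. It is therefore a contraction of the ball, with a fixed point $h(t)$. Define $x(t)=x_0+\delta(t)$ by

$$\delta(t)=td+Yh(t)\quad(t\le\rho),\qquad\delta(t)=\frac t\rho\,\delta(\rho)\quad(t\ge\rho).$$

On both pieces,

$$\|\delta(t)\|\le2t,\qquad\nabla\ell(x_0)^\top\delta(t)=-\varepsilon t. \tag{5.2}$$

The first piece is feasible. Differentiating $c(x(t))=0$ gives $x'=d-Y(AY)^{-1}Ad$, where $A=A(x(t))$ and $\|(AY)^{-1}\|\le2$. So $x'$ is $C$-Lipschitz there, and

$$\delta-tx'=Y(AY)^{-1}A\delta. \tag{5.3}$$

Let $\Psi(t)=\Theta(x(t))-\Theta(x_0)+\varepsilon t/2$. Then $\Psi(0)=0$ and $\Psi(3L/\varepsilon)>0$. Start from the interval $[0,\rho]$ if $\Psi(\rho)>0$, and from $[\rho,3L/\varepsilon]$ otherwise. Bisect, keeping an interval $[t,t']$ with $\Psi(t)\le0<\Psi(t')$. Stop as soon as $t'-t\le\varepsilon/C$, for a large enough $C$, and return $x=x(t)$.

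Suppose that the interval lies in the first piece. There $\Psi'=\nabla\ell^\top x'+\varepsilon/2$ is $C$-Lipschitz, and it is positive somewhere in $[t,t']$. Hence $\Psi'(t)\ge-\varepsilon/4$. Since $\Psi'(0)=-\varepsilon/2$, we get $t\ge\varepsilon/C$. We also have $\|Y^\top\nabla\ell(x)\|\le Ct$, so (5.3) gives

$$\nabla\ell(x)^\top\delta\ge-\tfrac34\varepsilon t-Ct\|A\delta\| .$$

Suppose that the interval lies in the second piece, so that $t\ge\rho$ and $x'=\delta/t$. Writing $\Theta=\ell-\lambda^\top c+\sigma\|c\|$, we find

$$0<\frac{\Psi(t')-\Psi(t)}{t'-t}\le\frac{\nabla\ell(x)^\top\delta+(\sigma+\|\lambda\|)\|A\delta\|}{t}+\frac\varepsilon2+C(t'-t).$$

Hence $\nabla\ell(x)^\top\delta\ge-\frac34\varepsilon t-C\|A\delta\|$.

In both cases $t\ge\varepsilon/C$, so $\Psi(t)\le0$ gives the stated decrease. In both cases, (5.2) and $\min(t,1)^2\le t$ also give

$$\gamma^\top\delta\ge\frac{\varepsilon t}4-C\min(t,1)\|A\delta\|+r\|A\delta\|^2\ge\frac{\varepsilon t}4-\frac{C^2t}{4r}. \tag{5.4}$$

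For $r=2C^2/\varepsilon$, this is at least $\varepsilon t/8$.

It remains to account for the computation of $h(t)$. Let $C'$ be a sufficiently large polynomial in $L$ and $\sigma$. Then $O(\log(C'/\varepsilon))$ iterations of the contraction give $h(t)$ to within $\varepsilon^3/C'$. Define the second piece by the computed value of $\delta(\rho)$. Relation (5.2) still holds, so the analysis of that piece is unchanged.

On the first piece, the final interval has length at least $\varepsilon/C$. The errors change its difference quotient by at most $C\varepsilon^2/C'$, so $\Psi'(t)\ge-\varepsilon/4$ remains valid. For the value of $r$ above, they change $\gamma^\top\delta$ by at most $C\varepsilon^2/C'$, which is less than the margin in (5.4). The decrease is tested at the computed point itself, and a larger $r$ only increases $\gamma^\top\delta$.

Finally, the bisection has $O(\log(C/\varepsilon))$ steps, which gives the evaluation count. □

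## 6 Conclusion

At a feasible iterate, the pair of Armand and Gilbert needs no augmentation, but realizing its curvature condition is as hard as a complete descent to an approximate stationary point. Their finite termination theorem cannot be strengthened to polynomial time by any search, unless every problem in PLS is solvable in polynomial time. The pair of Byrd, Tapia, and Zhang admits a polylogarithmic search, and the augmentation parameter it needs has worst-case order exactly $1/\|g_0\|$.

These are worst-case statements about a single iteration with a small reduced gradient. They do not concern methods that damp or skip the update. In our planar instances, $\|\nabla c\|$ varies by a factor exponential in the input size, and we have not treated the planar case in which this factor is bounded. We also leave open whether the search stays hard for explicitly given polynomial data when the dimension is part of the input.
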